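# Failure of Strong Spatial Mixing for Hard Spheres in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong spatial mixing is the hypothesis under which Anand, Göbel, Pappik and Perkins sample hard spheres perfectly in linear time. It is known to hold in $\mathbb R^d$ up to activity $(e/2+o(1))^{d/2}/v_d$, where $v_d$ is the volume excluded by one particle. We prove that it fails above $(3/2+o(1))^{d/2}/v_d$. For large $d$ the threshold therefore lies between $1.165^d/v_d$ and $1.225^d/v_d$. The failure comes from a phase transition of hard spheres confined to a specially built region, and says nothing about the homogeneous gas. The same construction shows that approximate sampling from general regions is hard at these activities when the dimension is part of the input, unless NP has circuits of quasi-polynomial size.

## 1 Introduction

The hard-sphere model describes a gas of identical particles that interact only by not overlapping. Much of its rigorous algorithmic theory rests on a correlation decay property called *strong spatial mixing*. This property gives rapid mixing of block dynamics [14] and, by a theorem of Anand, Göbel, Pappik and Perkins [3], perfect sampling from a box in expected time linear in its volume.

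The theorem of [3] improves whenever strong spatial mixing is proved at a larger activity. This happened recently, when Göbel, Jenssen, Michelen, Pappik, Perkins and Schiller [8] extended the known range by a factor exponential in the dimension.

How much room is left? The hypothesis of [3] concerns all activity functions below a given level, so it covers hard spheres in every container. We build a container in which the gas has a phase transition at an activity less than $1.051^d$ times the bound of [8], for large $d$.

### 1.1 The hard-sphere model and the threshold for strong spatial mixing

Fix $r>0$ and let $v_d(r)$ be the volume of a ball of radius $r$ in $\mathbb R^d$. Two points *conflict* if their distance is less than $r$. Given a bounded Borel set $\Lambda$ and a bounded measurable function $\boldsymbol\lambda\ge0$, the hard-sphere measure $\mu_{\boldsymbol\lambda,\Lambda}$ is the Poisson process of intensity $\boldsymbol\lambda$ on $\Lambda$, conditioned to have no conflicts. Write $|P-Q|_{\Lambda'}$ for the total variation distance between the restrictions of two point processes to $\Lambda'$.

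**Definition 1** ([14, 3]). *Strong spatial mixing up to $\lambda$* holds if there are $c_1,c_2>0$ such that, for all bounded Borel sets $\Lambda,\Lambda'$ and all $\boldsymbol\lambda,\boldsymbol\lambda'\le\lambda$,
$$|\mu_{\boldsymbol\lambda,\Lambda}-\mu_{\boldsymbol\lambda',\Lambda}|_{\Lambda'}\le c_1|\Lambda'|\,e^{-c_2\operatorname{dist}(\Lambda',\,\operatorname{supp}(\boldsymbol\lambda-\boldsymbol\lambda'))}.$$

Let $\lambda_{\rm SSM}$ be the supremum of such $\lambda$. By scaling, $\lambda_{\rm SSM}v_d(r)$ depends only on $d$. Our main result is the following upper bound.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all sufficiently large $d$ and all*
$$\lambda\ \ge\ \lambda_*:=\frac{(3/2)^{d/2}\,e^{C_0d/\log d}}{v_d(r)},$$
*strong spatial mixing up to $\lambda$ fails. Moreover, there is a set $\Omega\subset\mathbb R^d$, depending on $\lambda$ and invariant under a rank-two lattice of translations, on which the hard-sphere model at constant activity $\lambda$ has at least two infinite-volume Gibbs measures.*

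By [8, Proposition 1.2 and Theorem 1.7], strong spatial mixing holds below a spectral threshold $\lambda_{\rm spec}=(e/2+o(1))^{d/2}/v_d(r)$. This gives two-sided bounds.

**Corollary 3.** *As $d\to\infty$,*
$$1.1658\ldots-o(1)=\sqrt{e/2}-o(1)\ \le\ \big(\lambda_{\rm SSM}\,v_d(r)\big)^{1/d}\ \le\ \sqrt{3/2}+o(1)=1.2247\ldots+o(1).$$

Theorem 2 shows that the hypothesis of [3] is false above $\lambda_*$. It does not show that their algorithm is slow on boxes.

### 1.2 Sampling from general regions

For $\lambda\le(1-\varepsilon)\lambda_{\rm spec}$, the birth–death dynamics has spectral gap at least $\varepsilon$ on every bounded region in every dimension ([12]; see [8, Theorem 1.12]). From the empty configuration it therefore mixes in time $O((1+\lambda|\Lambda|)/\varepsilon)$. Our second result limits how far any guarantee of this kind can extend.

A *shell-box* is the product of a spherical shell in $\mathbb R^k$ and an axis-parallel box in $\mathbb R^{d-k}$, both with rational parameters. Here $r=1$, and a sampler need only report $d$ binary places of each coordinate.

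**Theorem 4.** *Fix $\varepsilon>0$, and assume that some problem in NP has no circuits of quasi-polynomial size. Then no randomized algorithm, given $d$, a finite union $\Lambda\subset\mathbb R^d$ of shell-boxes and a rational $\lambda\le(3/2+\varepsilon)^{d/2}/v_d(1)$, samples from $\mu_{\lambda,\Lambda}$ within total variation distance $1/4$ in time polynomial in $2^d$, $\lambda|\Lambda|$ and the input length.*

### 1.3 Related work and future directions

#### Related work

The lower bound on $\lambda_{\rm SSM}v_d(r)$ was raised to $2$ by Helmuth, Perkins and Petti [9], to $e$ and slightly beyond by Michelen and Perkins [14], and to $(e/2+o(1))^{d/2}$ in [8]. The last result builds on Kondratiev, Kuna and Ohlerich [12]. Bowen, Michelen and Perkins [4] proved a phase transition for hard disks of large radius in the hyperbolic plane.

Kuchukova, Vempala and Zhang [13] remark that no upper bound on $\lambda_{\rm SSM}$ is known, even its finiteness. Finiteness for $d\ge2$ is elementary. On the union of the balls of radius $r/20$ centered at $\frac{4r}5\mathbb Z^2\times\{0\}$, the occupied balls follow exactly the hard-core lattice gas on $\mathbb Z^2$. Dobrushin's phase transition for that gas [6] gives $\lambda_{\rm SSM}v_d(r)=O(20^d)$. A different mechanism is needed at activity $\lambda_*$. By the isodiametric inequality a set of diameter $r$ has volume at most $2^{-d}v_d(r)$, so it is almost always empty.

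Our construction makes identical spheres behave like the two species of the Widom–Rowlinson model [17]. Pairs of sets with many close pairs between them and few inside them appear in the locally dense codes of Dumer, Micciancio and Sudan [7] and in the work of Karthik and Manurangsi [10] on contact dimension. Those constructions are algebraic and give finite sets, whereas we need sets of large volume. We also use fingerprints in the manner of Kleitman and Winston [11], Aldous's path argument on groups [1], and Dobrushin's shift argument [6]. The phases of a bipartite gadget serve as spins, as in Sly's hardness proof [15].

#### Future directions

The main question is the exact exponential rate in Corollary 3. We conjecture that $\sqrt{3/2}$ is correct, but we do not prove a matching lower bound. Our estimates need $d$ to be extremely large, and good upper bounds in small dimensions would also be of interest.

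### 1.4 Outline of the paper

Section 2 explains the idea and Section 3 collects the tools. Section 4 constructs the building block of the container, and Section 5 analyzes it. Theorems 2 and 4 are proved in Sections 6 and 7. Section 8 proves a lemma deferred from Section 3, and the appendix proves two standard estimates.

## 2 Intuitive idea behind the construction

We look for sets $A$ and $B$ such that a point of either set conflicts with much more of the other set than of its own. Once this larger volume exceeds $1/\lambda$ by a good margin, the gas on $A\cup B$ should occupy only one of the two sets.

Start with a thin shell of radius $R$ and write $r^2=2R^2(1-a)$. Two random points of the shell conflict with probability about $(1-a^2)^{d/2}$. Each point therefore excludes a volume of about
$$(1-a^2)^{d/2}(R/r)^d\,v_d(r)=\Big(\frac{1+a}2\Big)^{d/2}v_d(r).$$
Now split the shell into an inner shell $A$ and an outer shell $B$, of radii $Re^{\mp\delta}$. Let $p_{AA},p_{AB},p_{BB}$ be the conflict probabilities. To second order in $\delta$, the quantity $\log(p_{AB}^2/p_{AA}p_{BB})$ is a positive multiple of $(1-3a)d\delta^2$. So we can take $a$ up to $1/3$, where $(1+a)/2=2/3$. This is the source of the constant in Theorem 2.

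This is not yet enough. To first order in $\delta$ we have $p_{AA}\gg p_{AB}\gg p_{BB}$, and we need $p_{AB}$ to exceed both of the others. We repair the imbalance by giving each point a *label* in $o(d)$ further coordinates. The labels multiply $p_{XY}$ by a factor very close to $e^{h_X+h_Y}$, with $h_A<h_B$. Such a factor can equalize $p_{AA}$ and $p_{BB}$ without changing $p_{AB}^2/p_{AA}p_{BB}$.

The labels must not use up the small second-order gain. They achieve this through a classical feature of the trapezoidal rule [16]: its error is superexponentially small for entire periodic functions, but only exponentially small in the presence of a complex singularity. The unwanted effects of the labels are errors of the first kind, and $h_B-h_A$ is an error of the second kind.

The resulting set $A\cup B$ is a *cell*. It holds exponentially many particles but has essentially two states. At the right spacing, neighboring cells interact almost only through their inner shells. A cell then acts as one site of a hard-core lattice gas with large fugacity.

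## 3 Preliminaries

Logarithms are natural. Asymptotic notation refers to $d\to\infty$ and is uniform in $\lambda$.

### 3.1 Partition functions and spherical caps

At constant activity $\lambda$ we write $\mu_U=\mu_{\lambda,U}$ and
$$Z(U)=\sum_{k\ge0}\frac{\lambda^k}{k!}\int_{U^k}\mathbf 1\{\text{no conflicts}\}\,d\mathbf x,\qquad J(U,W)=\lambda^2\int_U\int_W\mathbf 1\{|x-y|<r\}\,dy\,dx.$$
The *weight* of a set of configurations is its contribution to the partition function.

**Lemma 5.** *Let $U,W$ be disjoint bounded Borel sets.*

1. *$Z$ is monotone, $Z(U)\le e^{\lambda|U|}$, and the $k$-point densities of $\mu_U$ are at most $\lambda^k$.*
2. *$e^{-J(U,W)}Z(U)Z(W)\le Z(U\cup W)\le Z(U)Z(W)$.*
3. *Suppose $\lambda|\{y\in U:|x-y|<r\}|\le\theta$ for all $x\in U$. Then the one-point density of $\mu_U$ is at least $(1-\theta)\lambda$, and $Z(U\setminus\Gamma)\le e^{-(1-\theta)\lambda|\Gamma|}Z(U)$ for Borel $\Gamma\subseteq U$.*

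Put $I(s)=-\frac12\log(1-s^2)$.

**Lemma 6.** *Let $t$ be the inner product of a fixed unit vector with a uniform point of the sphere $S^K\subset\mathbb R^{K+1}$, where $K\ge2$. For $s\in[0,9/10]$ and all real $x$,*
$$\mathbb P[t\ge s]=e^{-KI(s)+O(\log K)},\qquad \mathbb P[t\ge s-x]\le e^{-KI(s)+KI'(s)x}.$$

### 3.2 Labels

Throughout, $n=\lfloor d/\log^2d\rfloor$. The letters $X,Y$ range over $\{A,B\}$.

**Lemma 7.** *There are sets $T_A,T_B\subset(S^1)^n\subset\mathbb R^{2n}$ and real numbers $G_0,h_A,h_B=O(n)$, with*
$$h_B-h_A=n\,e^{-\Theta(\sqrt{\log d})},$$
*such that the following holds. Each $T_X$ is a single orbit under permutations of the $n$ factors and consists of $e^{o(d)}$ points at mutual distance at least $1/\log d$. For independent uniform $g\in T_X$ and $g'\in T_Y$, put $G_{XY}=g\cdot g'-G_0$. Then:*

1. *uniformly for $\beta\in[0,2]$,*
$$\log\mathbb E\,e^{\beta G_{XY}}\le h_X+h_Y+O\big(n(\beta-1)^2+\log^2d\big)+\mathbf 1_{X=Y}\,n\,e^{-\omega(\sqrt{\log d})};$$
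2. *$\log\mathbb P[G_{AB}\ge-\log^2d]\ge h_A+h_B-O(\log^2d)$.*

We postpone the proof to Section 8.

## 4 The construction

By scaling we may choose $r$ as we like. Set
$$K=d-9n-1,\qquad a=\frac13-\frac1{\log d},\qquad R^2=KI'(a)=\Theta(d).$$
For a small $\delta>0$, set
$$R_A=Re^{-\delta},\quad R_B=Re^{\delta},\quad \Delta=2R^2(\cosh2\delta-a),\quad s_{XY}=\frac{R_X^2+R_Y^2-\Delta}{2R_XR_Y}.$$
Then $s_{AB}=a$ and
$$s_{AA}=1-(\cosh2\delta-a)e^{2\delta}=a-2(1-a)\delta-2(2-a)\delta^2+O(\delta^3).$$
Since $I'(a)=a/(1-a^2)$ and $I''(a)=(1+a^2)/(1-a^2)^2$, we get
$$I(s_{AA})=I(a)-\frac{2a}{1+a}\,\delta+\frac{2(1-3a)}{(1+a)^2(1-a)}\,\delta^2+O(\delta^3).\tag{1}$$
The same expansion with $-\delta$ in place of $\delta$ gives $I(s_{BB})$.

By the intermediate value theorem we can fix $\delta$ so that $K(I(s_{BB})-I(s_{AA}))=2(h_B-h_A)$, with
$$\delta=\Theta\big((h_B-h_A)/d\big)=e^{-\Theta(\sqrt{\log d})}.$$
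The two numbers $2h_X-KI(s_{XX})$ then equal their average. As $1-3a=3/\log d\gg\delta$, (1) gives
$$2h_X-KI(s_{XX})=h_A+h_B-KI(a)-\Theta(d\delta^2/\log d).\tag{2}$$

Define the *cores* $\bar X=R_XS^K\times T_X$, and put
$$\varrho^2=\Delta+2n-2G_0,\qquad r^2=\varrho^2+1=\big(\tfrac43+O(1/\log d)\big)R^2.$$
For independent uniform $x\in\bar X$ and $y\in\bar Y$, let $p_{XY}(\zeta)=\mathbb P[|x-y|^2\le\varrho^2+2\zeta]$, and let $p=p_{AB}(0)$. The group $SO(K+1)\times S_n$ acts by isometries and is transitive on each core. Hence these probabilities do not change if $x$ or $y$ is fixed.

**Lemma 8.** *For $\zeta\in[-4,1]$ we have $\log p_{AB}(\zeta)=h_A+h_B-KI(a)+O(\log^2d)$. Moreover, $p_{XX}(1)\le p\,e^{-d^{3/4}}$ for $X=A,B$ and large $d$.*

*Proof.* Let $t$ be the inner product of the directions of $x$ and $y$ in $S^K$. The event defining $p_{XY}(\zeta)$ is
$$t\ge s_{XY}-\frac{G_{XY}+\zeta}{R_XR_Y}.$$
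Put $\beta=KI'(s_{XY})/(R_XR_Y)$. This equals $1$ if $X\ne Y$, and is $1+O(\delta)$ if $X=Y$. Conditioning on the labels and applying Lemma 6 gives
$$p_{XY}(\zeta)\le e^{-KI(s_{XY})+O(1)}\,\mathbb E\,e^{\beta G_{XY}}.$$
For $X\neq Y$, Lemma 7(1) now gives the required upper bound. The lower bound follows from Lemmas 6 and 7(2), since
$$p_{AB}(\zeta)\ge\mathbb P[G_{AB}\ge-\log^2d]\cdot\mathbb P\big[t\ge a+(\log^2d+4)/R^2\big].$$
For $X=Y$, Lemma 7(1) and (2) give
$$\log\frac{p_{XX}(1)}p\le-\Theta\Big(\frac{d\delta^2}{\log d}\Big)+O(n\delta^2+\log^2d)+n\,e^{-\omega(\sqrt{\log d})}.$$
The first term has size $d\,e^{-\Theta(\sqrt{\log d})}$ and dominates the others. $\square$

We now thicken the cores. Write $\mathbb R^d=\mathbb R^{K+1}\times(\mathbb R^{2n})^4\times\mathbb R^n$. Given a *color* $c\in\{1,2,3,4\}$ and a *position* $\xi\in\mathbb R^n$, embed $\bar X$ by placing the label in the $c$-th copy of $\mathbb R^{2n}$, zero in the other three copies, and $\xi$ in the last factor. For $\tau_X\in(0,d^{-2}]$, obtain the set $X$ by letting the radius range over $[R_X,R_X+\tau_X]$ and adding $[0,\tau_X]^{9n}$ to the last $9n$ coordinates.

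The disjoint union $C=A\cup B$ is the *cell* with this color and position. A cell is *occupied* if the configuration has a point in $A$, and *vacant* otherwise.

Each $x\in X$ comes from a unique core point $\bar x$, and $|x-\bar x|\le d^{-3/2}$. If $x$ is uniform, so is $\bar x$. Since $\varrho=\Theta(\sqrt d)$, points of any cells satisfy
$$|\bar x-\bar y|\le\varrho\ \Longrightarrow\ x,y\text{ conflict}\ \Longrightarrow\ |\bar x-\bar y|^2\le\varrho^2+2.\tag{3}$$

Both theorems follow from the next statement.

**Proposition 9.** *Let $C_0$ be a sufficiently large absolute constant and fix $q\in(0,1)$. For large $d$ and every $\lambda\ge\lambda_*$, there are $\tau_A,\tau_B$ and $\ell=\Theta(\sqrt d)$ with these properties.*

1. *$Z(B)=qZ(C)$.*
2. *Let $C$ and $C'=A'\cup B'$ have different colors and positions at distance $\ell$. The configurations on $C\cup C'$ in which both cells are occupied have weight at most $q^8Z(C)^2$. Also $J(A,B')+J(B,A')+J(B,B')=o(1)$.*
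3. *If the positions of $C$ and $C'$ are at distance at least $1.1\ell$, then $J(C,C')\le e^{-\Omega(d)}$. At distance at least $3\ell$, $J(C,C')=0$.*

## 5 Analysis of the cells

Set
$$z=e^{\sqrt d}/p,\qquad\kappa=e^{-\log^3d},\qquad\theta=e^{-\sqrt d},\qquad z_X=\lambda|X|.$$
By Lemma 8, $\log z=KI(a)+O(n)$, so $z=(9/8)^{d/2}e^{O(d/\log d)}$.

For large $d$ the area of $S^K$ is at least $v_d(1)$. Thus at $\tau_X=d^{-2}$,
$$|X|\ge v_d(1)\,R_X^K\,d^{-2(9n+1)}\ge(3/4)^{d/2}e^{-O(d/\log d)}\,v_d(r).$$
Since $\frac32\cdot\frac34=\frac98$, a large absolute $C_0$ ensures $\lambda|X|\ge2z$ for all $\lambda\ge\lambda_*$. By decreasing $\tau_X$ we can give $z_X$ any value in $(0,2z]$. We assume from now on that
$$(1-\kappa/4)z\le z_A,z_B\le(1+\kappa/4)z.\tag{4}$$

Lemma 8 gives $z_Xp_{XX}(1)\le\theta$. By (3), Lemma 5(3) therefore applies to both $A$ and $B$. In particular,
$$(1-\theta)z_X\le\log Z(X)\le z_X.\tag{5}$$

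### 5.1 A single cell

Let $\alpha_X$ be the uniform probability measure on $X$. For $x\in A$ let $N(x)=\{y\in B:|\bar x-\bar y|\le\varrho\}$, and define $N(y)\subseteq A$ for $y\in B$ likewise. Each of these sets has measure $p$. For a finite set $F$, let $N(F)=\bigcup_{x\in F}N(x)$. We first prove an expansion property.

**Lemma 10.** *If $\Gamma\subseteq B$ and $\gamma=\alpha_B(\Gamma)\le2/3$, then*
$$S(\Gamma)=\{x\in A:\alpha_B(N(x)\setminus\Gamma)<\kappa p\}$$
*satisfies $\alpha_A(S(\Gamma))\le(1-2\kappa)\gamma$. The same holds with $A$ and $B$ exchanged.*

*Proof.* For $f\in L^2(\alpha_B)$, let $Pf(x)$ be the average of $f$ over $N(x)$. We claim that
$$\|Pf\|^2\le(1-12\kappa)\|f\|^2\quad\text{whenever $f$ has mean zero.}\tag{6}$$
Replacing $f$ by its conditional expectation given the core point, we may work on the cores. Put
$$\mathcal E=\|f\|^2-\|Pf\|^2=\frac1p\int\!\!\int_{N(y)}\big(f(y)-Pf(x)\big)^2\,d\alpha_A(x)\,d\alpha_B(y).$$

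Call $\sigma\in SO(K+1)\times S_n$ *small* if it is a transposition, or a rotation within $R^{-2}$ of the identity in operator norm. Replacing $y$ by $\sigma y$ then changes $|x-y|^2$ by at most $8$. By Lemma 8,
$$\alpha_A\big(N(y)\cap N(\sigma y)\big)\ge p_{AB}(-4)\ge p\,e^{-O(\log^2d)}.$$
Integrate the inequality
$$(f(y)-f(\sigma y))^2\le2(f(y)-Pf(x))^2+2(f(\sigma y)-Pf(x))^2$$
over $x$ in this intersection, and then over $y$. This gives $\|f-f\circ\sigma\|^2\le e^{O(\log^2d)}\mathcal E$.

Every group element is a product of $O(R^2+n)=O(d)$ small ones. By the triangle inequality, a bound of the same form holds for all $\sigma$. Averaging over Haar measure gives $2\|f\|^2\le e^{O(\log^2d)}\mathcal E$, which proves (6).

Since $P\mathbf 1_\Gamma\ge1-\kappa$ on $S(\Gamma)$,
$$(1-\kappa)^2\alpha_A(S(\Gamma))\le\|P\mathbf 1_\Gamma\|^2\le\gamma^2+(1-12\kappa)\gamma(1-\gamma)\le(1-4\kappa)\gamma.$$
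Finally, $1-4\kappa\le(1-\kappa)^2(1-2\kappa)$. $\square$

**Lemma 11.** *Uniformly under (4), the configurations on $C$ that meet both $A$ and $B$ have weight $o(Z(A)+Z(B))$.*

*Proof.* Let $\eta$ be such a configuration. Choose an inclusion-maximal $F\subseteq\eta\cap A$ with $\alpha_B(N(F))\ge\kappa p|F|$. Singletons satisfy this condition, so $F\ne\emptyset$. By maximality, the rest of $\eta\cap A$ lies in $S(N(F))$. By (3), $\eta\cap B$ avoids $N(F)$. Choose $F'\subseteq\eta\cap B$ in the same way.

Suppose first that $\gamma=\alpha_B(N(F))\le2/3$. Given $F$, Lemmas 5 and 10 and (4) bound the weight of the remaining points by
$$e^{(1-2\kappa)z_A\gamma}\,e^{-(1-\theta)z_B\gamma}\,Z(B)\le e^{-\kappa z\gamma}Z(B)\le e^{-\kappa^2zp|F|}Z(B).$$
Integrating over $F$, the weight of this case is at most
$$Z(B)\sum_{j\ge1}\frac{\big(2z\,e^{-\kappa^2zp}\big)^j}{j!}=o(Z(B)),$$
because $zp=e^{\sqrt d}$ and $z=e^{O(d)}$. Likewise, the case $\alpha_A(N(F'))\le2/3$ has weight $o(Z(A))$.

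In the remaining case, the points outside $F\cup F'$ lie in $A\setminus N(F')$ and $B\setminus N(F)$, each of measure at most $1/3$. Moreover $|F|,|F'|\le1/(\kappa p)=o(z/d)$. The weight is therefore at most
$$\Big(\sum_{j\le1/(\kappa p)}\frac{(2z)^j}{j!}\Big)^2e^{(z_A+z_B)/3}\le e^{(2/3+o(1))z},$$
which is $o(Z(B))$ by (5). $\square$

*Proof of Proposition 9(1).* By Lemma 11 and (5), $Z(C)=(1+o(1))(Z(A)+Z(B))$. Fix $z_B=z$ and let $z_A$ run through the interval (4). Since $\theta\ll\kappa$ and $\kappa z\to\infty$, (5) shows that $Z(B)/Z(C)$ passes from $1-o(1)$ to $o(1)$. This ratio is continuous in $\tau_A$, so it takes the value $q$. $\square$

With this choice, $\mu_C$ conditioned on being occupied is within total variation distance $o(1)$ of $\mu_A$. Indeed, the cell is occupied with probability $1-q$, both parts contain points with probability $o(1)$, and $\mu_A(\{\emptyset\})=o(1)$.

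### 5.2 Pairs of cells

Define $b>0$ and $\ell>0$ by
$$KI(b)=2\log z-\sqrt d,\qquad \ell^2=\varrho^2-2n-2R_A^2(1-b).$$
Then $I(b)=2I(1/3)+o(1)$, so $b\to\sqrt{17}/9=0.458\ldots$ and $\ell^2/R^2\to2(\sqrt{17}/9-1/3)=0.249\ldots$. As before, $t$ is the inner product of the directions in $S^K$ of two points.

*Proof of Proposition 9(2).* Labels of different colors are orthogonal. So for $x\in X$ and $y\in Y'$,
$$|\bar x-\bar y|^2=R_X^2+R_Y^2-2R_XR_Yt+2n+\ell^2.$$
If $(X,Y)\ne(A,A)$, then $R_XR_Y\ge R^2$. By (3), a conflict then forces $2R^2(1-t)\le2R_A^2(1-b)+2$. Since $2(1-b)>1.08$ and $\delta\gg1/d$, this implies $t\ge b+\delta$. By Lemma 6,
$$J(X,Y')\le4z^2e^{-KI(b)-KI'(b)\delta}=4e^{\sqrt d-\Omega(d\delta)}=o(1).$$

If $X=Y=A$, then $t\ge b$ forces a conflict. Take independent samples from $\mu_A$ and $\mu_{A'}$, and let $M$ count the pairs, one point from each sample, with $t\ge b$. Put $p'=\mathbb P[t\ge b]$ for uniform directions. Lemma 6 gives $z_A^2p'=e^{\sqrt d+O(\log d)}\to\infty$. The density bounds of Lemma 5 give
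$$\mathbb EM\ge(1-\theta)^2z_A^2p',\qquad \mathbb EM^2\le z_A^4p'^2+2z_A^3p'^2+z_A^2p'.$$
Thus $\mathbb P[M>0]\ge(\mathbb EM)^2/\mathbb EM^2=1-o(1)$. By the last paragraph of Section 5.1, independent samples from $\mu_C$ and $\mu_{C'}$ are both occupied and free of conflicts with probability $o(1)$. For large $d$ this is at most $q^8$. $\square$

*Proof of Proposition 9(3).* At distance at least $1.1\ell$, a conflict forces
$$2R_A^2(1-t)\le\varrho^2+2-1.21\ell^2=2R_A^2(1-b)-0.21\ell^2+O(n).$$
Hence $t\ge b+1/50$, and Lemma 6 gives $J(C,C')\le e^{-\Omega(d)}$. The last assertion follows from (3), since $9\ell^2>\varrho^2+2$. $\square$

## 6 Failure of strong spatial mixing

Apply Proposition 9 with $q=10^{-16}$. Regard $\mathbb Z^2$ as a subset of $\mathbb R^n$. For $v\in\mathbb Z^2$, let $C_v=A_v\cup B_v$ be the cell at position $\ell v$, with color $1$ if $\|v\|_1$ is even and color $2$ otherwise. Put
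$$\Omega=\bigcup_{v\in\mathbb Z^2}C_v,\qquad\Lambda_L=\bigcup_{\|v\|_1\le L}C_v\ \cup\bigcup_{\|v\|_1=L+1}B_v.$$
Call a site with $\|v\|_1\le L+1$ *right* if its cell is occupied and $\|v\|_1\equiv L\pmod 2$, or vacant and $\|v\|_1\not\equiv L\pmod2$. Otherwise call it *wrong*. Sites with $\|v\|_1=L+1$ are always right.

**Lemma 12.** *For large $d$ and every $L\geq1$, the origin is wrong with $\mu_{\Lambda_L}$-probability at most $1/100$.*

We first deduce the main theorem.

*Proof of Theorem 2.* By Lemma 12, the cell at the origin is occupied with probability at least $0.99$ for even $L$, and at most $0.01$ for odd $L$. The activity functions $\lambda\mathbf 1_{\Lambda_L}$ and $\lambda\mathbf 1_{\Lambda_{L+1}}$ differ only on a set whose distance from that cell tends to infinity with $L$. So Definition 1 fails.

On a bounded set $U$, the restriction of $\mu_{\Lambda_L}$ has density at most $e^{\lambda|U|}$ with respect to the Poisson process of intensity $\lambda$. Weak-$*$ compactness and a diagonal argument give a subsequence of even $L$, and one of odd $L$, along which the probabilities of all local events converge. The interaction has finite range, and $\Lambda_L$ eventually agrees with $\Omega$ on each bounded set. Both limits therefore satisfy the Dobrushin–Lanford–Ruelle equations on $\Omega$. They are distinct, because they differ on the cell at the origin. $\square$

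*Proof of Lemma 12.* Suppose the origin is wrong. Let $W$ be its connected component of wrong sites, together with all finite components of the complement of that component in $\mathbb Z^2$. Then $W\subseteq\{\|v\|_1\le L\}$, and the edges leaving $W$ are dual to a circuit around the origin. There are at most $h3^h$ such sets with $h$ boundary edges, and $h\ge4$. Each boundary edge joins a wrong site to a right site, so its two cells are both occupied or both vacant.

Fix $W$. Let $D$ be the set of endpoints of its boundary edges, so that $|D|\le2h$. Put $W^\circ=W\setminus D$. Let $\Lambda_{\rm in}$ be the union of the cells at $W^\circ$, and let $\Lambda_{\rm out}$ be the part of $\Lambda_L$ at sites outside $W\cup D$. Write
$$Q=Z(\Lambda_{\rm in})\,Z(\Lambda_{\rm out})\,Z(B)^{|D|}.$$

*The weight of configurations producing $W$.* Let $O$ be the set of occupied sites in $D$. Each site of $O$ has a neighbor in $O$. As degrees are at most $4$, a maximal matching in $O$ has at least $|O|/8$ edges.

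Split $\Lambda_L$ into $\Lambda_{\rm in}$, $\Lambda_{\rm out}$, the matched pairs and the other single sites of $D$, and ignore conflicts between these pieces. By Proposition 9(1) and (2), the weight for a given $O$ is at most $Q\,q^{-|O|}(q^8)^{|O|/8}=Q$. Summing over $O$ gives at most $4^hQ$.

*A lower bound on $Z(\Lambda_L)$.* For some unit lattice vector $e$, at least $h/4$ sites $v\in W$ have $v-e\notin W$. Let $F$ consist of at least $h/8$ of these, all of the same parity.

Every neighbor of a site of $W^\circ$ lies in $W$. Consequently $W^\circ+e\subseteq W$, and no site of $F$ belongs to or is adjacent to $W^\circ+e$. Consider these disjoint pieces of $\Lambda_L$:

- the set $\Lambda_{\rm out}$;
- the union of the cells at $W^\circ+e$;
- each cell $C_v$ with $v\in F$;
- each set $B_v$, for the other $|D|-|F|$ sites $v$ of $W\cup D$.

The second piece is congruent to $\Lambda_{\rm in}$: translate by $\ell e$ and exchange the first two label blocks.

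No site of $W$ is adjacent to a site of $\Lambda_{\rm out}$, and no two sites of $F$ are adjacent. So whenever adjacent sites lie in different pieces, at least one of them contributes only its $B$-part. By Proposition 9(2) and (3), each pair of sites in different pieces contributes $o(1)$ to $J$, and contributes nothing at distance $3$ or more. There are $O(h)$ such pairs at distance less than $3$, because each involves one of the $|D|$ single-site pieces or straddles the boundary of $W$. Repeated use of Lemma 5(2) gives
$$Z(\Lambda_L)\ge Q\,q^{-h/8}e^{-o(1)h},$$
where the $o(1)$ is uniform in $W$ and $L$.

Hence $W$ occurs with probability at most $(4q^{1/8}e^{o(1)})^h\le20^{-h}$. The lemma follows from $\sum_{h\ge4}h(3/20)^h<1/100$. $\square$

## 7 Hardness of sampling

We use the following result [2]: for some $\varepsilon_0>0$, it is NP-hard to approximate the maximum independent set in graphs of maximum degree three within a factor $1-\varepsilon_0$.

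*Proof of Theorem 4.* Let $H$ be such a graph on $N$ vertices, with independence number $\alpha\ge N/4$. Take $d=\lceil\log N(\log\log N)^3\rceil$, so that $n=\omega(\log N)$ and $N=e^{o(d)}$. Fix $q$ with $q^{\varepsilon_0/4}\le1/4$ and apply Proposition 9.

Attach dangling edges so that every vertex has degree three. Greedily divide the edges into $13$ classes, so that edges sharing an endpoint or joined by another edge lie in different classes. Give each class its own $\lfloor n/13\rfloor$ coordinates of $\mathbb R^n$. Assign to each edge $f$ a unit vector $\xi_f$ in the coordinates of its class, with $|\xi_f\cdot\xi_{f'}|\le1/100$ for $f\ne f'$. Normalized random sign vectors do this, by Hoeffding's inequality.

Place the cell of a vertex $v$ at position $\frac\ell2\sum_{f\ni v}\xi_f$, and color the cells by a proper $4$-coloring of $H$. The positions of adjacent vertices differ by four orthogonal vectors of length $\ell/2$, so they are at distance exactly $\ell$. All other distances are at least $\frac\ell2\sqrt{6-30/100}>1.1\ell$. Let $\Lambda$ be the union of the cells.

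Keep whole cells on a maximum independent set and only the $B$-parts elsewhere. Lemma 5 and Proposition 9 then give
$$Z(\Lambda)\ge Z(B)^Nq^{-\alpha}e^{-o(N)}.$$

Given the set $O$ of occupied vertices of a sample, delete the endpoints of a maximal matching of $H[O]$. If the matching has $\nu$ edges, this leaves an independent set of size $|O|-2\nu$. The weight of configurations with occupied set $O$ is at most
$$Z(B)^Nq^{-|O|+8\nu}\le Z(B)^Nq^{-(|O|-2\nu)}.$$
So the independent set has size less than $(1-\varepsilon_0)\alpha$ with probability at most $2^Nq^{\varepsilon_0N/4}e^{o(N)}=o(1)$.

It remains to account for the size of the instance. Rescale so that $r=1$, with $\lambda$ chosen to be the integer $\lceil\lambda_*\rceil=e^{O(d\log d)}$ at this scale. For large $d$ it is at most $(3/2+\varepsilon)^{d/2}/v_d(1)$. The set $\Lambda$ is a union of $e^{o(d)}$ products of shells and boxes, and $\lambda|\Lambda|\le4Nz=2^{O(d)}$.

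The cell parameters and a list of $3N$ nearly orthogonal vectors depend only on $N$, so they can be built into a circuit to $d^2$ binary places. This rounding changes $\Lambda$ by volume $o(1/\lambda)$. By Lemma 5(1), it changes $\mu_\Lambda$ by $o(1)$ in total variation. The sets $A_v$ and $B_v$ are at mutual distance $\Omega(\delta)$, so $d$ binary places of each output coordinate determine $O$.

A sampler as in the theorem would therefore give randomized circuits of size $2^{O(d)}=N^{O((\log\log N)^3)}$ for an NP-hard problem. Repeating the computation and fixing the random bits makes the circuits deterministic. $\square$

## 8 Construction of the labels

We use the method of types [5, Theorem 11.1.4]. Let $w$ be a distribution on $M$ symbols, and let $\nu$ be one whose entries are multiples of $1/n$. Then $n$ independent samples from $w$ have empirical distribution $\nu$ with probability
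$$\exp\big(-n\,\mathrm{KL}(\nu\|w)+O(M\log n)\big).\tag{7}$$

*Proof of Lemma 7.* Let $m=\lfloor\sqrt{\log d}\rfloor$. Our symbols are the $2m$ points of the unit circle at angles $\varphi_j=\pi j/m$. Write $\langle\cdot\rangle$ for the uniform average over $j$. Define probability distributions
$$w_A(j)=\frac{1-\frac13\cos\varphi_j-\frac13(-1)^j}{2m},\qquad w_B(j)=\frac{1-\frac13\cos\varphi_j+\frac13(-1)^j}{2m}.$$

*Step 1: exponential moments barely distinguish $w_A$ from $w_B$.* Let $c_l(\beta)=\langle e^{\beta\cos\varphi_j}\cos l\varphi_j\rangle$. Fourier expansion on $\mathbb Z_{2m}$ gives
$$M_{XY}(\beta):=\sum_{i,j}w_X(i)w_Y(j)e^{\beta\cos(\varphi_i-\varphi_j)}=c_0(\beta)+\frac{c_1(\beta)}{18}\pm\frac{c_m(\beta)}9,$$
with the plus sign exactly when $X=Y$.

The number $u_k=\langle(-1)^j\cos^k\varphi_j\rangle$ is the probability that a $k$-step simple random walk ends at $m$ modulo $2m$. Thus $0\le u_k\le1$, $u_k=0$ for $k<m$, and $u_m=2^{1-m}$. For $\beta\in[0,2]$ it follows that
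$$0\le c_m(\beta)=\sum_{k\ge m}\frac{\beta^ku_k}{k!}\le e^{-\omega(m)}.$$

Let $\pi(i,j)=w_A(i)w_B(j)e^{\cos(\varphi_i-\varphi_j)}/M_{AB}(1)$, and let $g_0$ be the mean of $\cos(\varphi_i-\varphi_j)$ under $\pi$. Put
$$k_0=\mathrm{KL}(\pi\|w_A\otimes w_B)=g_0-\log M_{AB}(1).$$
The function $\log M_{AB}(\beta)-\beta g_0$ has derivative zero at $\beta=1$. Its second derivative is the variance of a variable in $[-1,1]$, so it is at most $1$. Also $M_{AB}(\beta)\ge e^{-2}$. Therefore
$$\log M_{XY}(\beta)-\beta g_0\le-k_0+\tfrac12(\beta-1)^2+\mathbf 1_{X=Y}\,e^{-\omega(m)}.\tag{8}$$

*Step 2: entropy distinguishes them much more.* Let $\pi_A,\pi_B$ be the marginals of $\pi$, and put $k_X=\mathrm{KL}(\pi_X\|w_X)$. For both values of $X$, Fourier expansion gives
$$\frac{\pi_X(j)}{w_X(j)}=\chi\,(1-\rho\cos\varphi_j)+O(c_m(1)),\qquad \chi=\frac{c_0(1)}{M_{AB}(1)},\quad\rho=\frac{c_1(1)}{3c_0(1)}.$$
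Here $\chi=\Theta(1)$, and $1/(6e)\le\rho\le1/3$ because $1/2\le c_1(1)\le c_0(1)\le e$.

Let $\psi(x)=x\log x$, so that $k_X=\sum_jw_X(j)\,\psi(\pi_X(j)/w_X(j))$. We have
$$\psi(\chi x)=\chi\psi(x)+x\psi(\chi),\qquad\psi(1-x)=-x+\sum_{k\ge2}\frac{x^k}{k(k-1)}.$$
Using $u_0=u_1=0$, we obtain
$$k_B-k_A=\frac{2\chi}3\big\langle(-1)^j\psi(1-\rho\cos\varphi_j)\big\rangle+O(c_m(1))=\frac{2\chi}3\sum_{k\ge m}\frac{\rho^ku_k}{k(k-1)}+O(c_m(1)).$$
The last sum lies between $(\rho/2)^m/m^2$ and $3^{-m}$. Hence $k_B-k_A=e^{-\Theta(m)}$.

*Step 3: the labels.* Round $\pi$ to a distribution $\tilde\pi$ whose entries are multiples of $1/n$, changing each entry by at most $1/n$. The density of $\pi$ with respect to $w_A\otimes w_B$ lies in $[e^{-2},e^2]$, and $w_X\ge1/(6m)$. So rounding changes each of $k_0,k_A,k_B$ by $O(m^2/n)$.

Let $T_A$ and $T_B$ be the sets of words of length $n$ whose empirical distributions are the two marginals of $\tilde\pi$. Each is a single permutation orbit. It has at most $(2m)^n=e^{o(d)}$ points, at mutual distance at least $2\sin(\pi/2m)\ge1/\log d$. Set
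$$G_0=ng_0,\qquad h_X=n(k_X-k_0/2).$$
These numbers are $O(n)$, and $h_B-h_A=ne^{-\Theta(m)}$ by Step 2.

The uniform distribution on $T_X$ is $w_X^{\otimes n}$ conditioned on $T_X$. By (7), this event has probability $e^{-nk_X+O(\log^2d)}$. Hence
$$\mathbb E\,e^{\beta G_{XY}}\le e^{n(k_X+k_Y)+O(\log^2d)}\big(M_{XY}(\beta)e^{-\beta g_0}\big)^n.$$
Together with (8), this proves part 1.

Again by (7), independent uniform words from $T_A$ and $T_B$ have joint empirical distribution $\tilde\pi$ with probability
$$e^{-n(k_0-k_A-k_B)+O(\log^2d)}=e^{h_A+h_B+O(\log^2d)}.$$
On this event $|G_{AB}|\le4m^2\le\log^2d$. This proves part 2. $\square$

## Appendix A: Standard estimates

*Proof of Lemma 5.* Monotonicity and the upper bounds on $Z$ follow from the definition. The $k$-point density at a conflict-free tuple is $\lambda^k$ times the probability that the sample has no conflict with that tuple. This proves part 1.

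For the lower bound in part 2, let $\eta\sim\mu_U$, and let $W_\eta$ be the set of points of $W$ that conflict with $\eta$. Then
$$Z(U\cup W)=Z(U)\,\mathbb E\,Z(W\setminus W_\eta)\ge Z(U)Z(W)\,\mathbb E\,e^{-\lambda|W_\eta|}.$$
Part 1 gives $\lambda\,\mathbb E|W_\eta|\le J(U,W)$, and Jensen's inequality finishes the proof.

For part 3, use activity $s\lambda$ on $\Gamma$ and $\lambda$ on $U\setminus\Gamma$, where $s\in[0,1]$. The one-point density is still at most $\lambda$. So a fixed $x\in U$ has no conflict with the sample with probability at least $1-\theta$. At $s=1$ this gives the density bound. The derivative in $s$ of the log partition function is $\lambda$ times the integral of this probability over $\Gamma$. It is therefore at least $(1-\theta)\lambda|\Gamma|$, and we integrate over $s$. $\square$

*Proof of Lemma 6.* The density of $t$ is $C_K(1-t^2)^{(K-2)/2}$, where $C_K=\Theta(\sqrt K)$. Integrating over $[s,s+1/(20K)]$ gives the lower bound in the first formula.

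For any $s\in[0,1)$, substitute $t^2=s^2+(1-s^2)v^2$ with $v\in[0,1]$. Since $v\le t$, we have $dt\le(1-s^2)\,dv$. This gives $\mathbb P[t\ge s]\le(1-s^2)^{K/2}=e^{-KI(s)}$.

If $0\le s-x<1$, the second formula now follows from the convexity of $I$. If $s-x\ge1$, the probability is zero. If $s-x<0$, the right-hand side is at least $1$, because $I(s)\le sI'(s)$. $\square$
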